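# Chain Rules and the Size of Reversible Equal Matrix Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equal matrix grammars in reversible form can be learned from positive structural examples, and Takada showed that every equal matrix language has such a grammar. His conversion may be exponential, and it inserts chain rules, which write no letter. We determine when the conversion can be made polynomial. Fix the order $k$ and an alphabet of $m\ge2$ letters, and ignore the null string. Then chain rules can always be avoided. For a grammar of size $N$, the worst-case size of the result is polynomial if $m\le3$ and is $2^{N^{\Theta(1)}}$ if $m\ge4$.

More generally, let the new grammar have a fixed order $K\ge k$, and require each string to have some derivation with at most $c$ consecutive chain rules. Polynomial size is always attainable if and only if
$$\left(1-\frac1{\sqrt m}\right)^{\lfloor K/k\rfloor}<\frac{c+1}{c+2}.$$
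For $c=0$, the same threshold governs the amount of data needed by Takada's learner. The case $K=k$ carries over to multitape automata.

## 1 Introduction

An equal matrix grammar [9] writes several parts of a string in parallel. Takada [10] proved that each such grammar is equivalent to one in *reversible form*, and that Angluin's algorithm [2] learns this form from positive examples in which the steps of the derivation are marked.

His conversion applies the subset construction and then separates conflicting rules by chains of rules which write nothing. It gives only exponential bounds on the size of the grammar and on the length of the chains. The chains also change what an example tells the learner, since their lengths name nonterminals in unary. We therefore ask whether the grammar can be kept small, and whether the chains are needed.

We first remove chain rules altogether, at exponential cost. Next we give a polynomial construction under the inequality in the abstract. Our main result is an exponential lower bound, for finite languages, whenever the inequality fails. Thus, if the order is unchanged, chains of length $\lfloor\sqrt m\rfloor-1$ are necessary and sufficient for polynomial size. We then apply these results to learning and to multitape automata.

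The square root has the following source. In a small reversible grammar for a hard language, letters must be guessed before they are written or be remembered afterwards. Making a guess and discarding a memory both have to be recorded in the way the string is cut into steps. One cut can do both jobs at once, so the cuts need to carry only half as much information as the letters.

Sakakibara [8] gave the analogous normal form for context-free grammars, also using chain rules. Automata which read one letter at a time cannot always be made reversible [7]. The closest quantitative result we know is due to Yılmaz, Kıyak, Üngör and Say [11]. For deterministic automata over $m$ letters, they show that $m+1$ equally labelled transitions into a state always suffice and are sometimes needed. In our setting a rule may write many letters and a string may have many derivations. A reversible form then always exists, and the question is its size.

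We borrow several ideas: keeping a history for reversibility [4], sending one sum to two parties who each know a summand [1], and numbering paths by additive weights [3]. The lower bound uses splicing of derivations, as in [5], and a counting form of the incompressibility method [6].

## 2 Preliminaries

Let $\Sigma$ have $m\ge2$ letters. Tuples of strings are multiplied componentwise. We write $|y|$ for the total length of a tuple $y$, and $\lambda$ for both the null string and the tuple of null strings. The tuple $(y_1,\dots,y_k)$ *spells* $y_1\cdots y_k$.

An *equal matrix grammar of order $k$*, or $k$-EMG, has a start symbol $S$, disjoint sets of nonterminals $N_1,\dots,N_k$, and finitely many rules of three kinds:

- *start rules* $[S\to u_1A_1\cdots u_kA_k]$,
- *middle rules* $[A_1\to u_1B_1,\dots,A_k\to u_kB_k]$,
- *terminal rules* $[A_1\to u_1,\dots,A_k\to u_k]$.

Here $A_i,B_i\in N_i$ and $u_i\in\Sigma^*$. The *label* of a rule is $(u_1,\dots,u_k)$. A middle rule has *source* $(A_1,\dots,A_k)$ and *target* $(B_1,\dots,B_k)$.

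A derivation consists of a start rule, some middle rules and a terminal rule. It generates the string spelled by the product of their labels, and $L(G)$ is the set of these strings. The *size* of $G$ is the number of symbols in its rules. We call two grammars *equivalent* if they generate the same nonnull strings.

**Definition** (Takada [10]) A grammar is in *reversible form* if distinct start rules have distinct labels, distinct terminal rules have distinct labels, and distinct middle rules with the same label have distinct sources and distinct targets.

**Definition** A *chain rule* is a middle rule with label $\lambda$. A grammar has *delay $c$* if each string it generates has a derivation without $c+1$ consecutive chain rules.

Other derivations of the same string may have longer chains. In a grammar of delay $0$, all chain rules can be deleted.

Throughout, $m$, $k\ge1$, $K\ge k$ and $c\ge0$ are fixed, and implied constants may depend on them. For $d\in\mathbb N^j$, let $|d|$ be the sum of its entries. Put
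$$j=\lfloor K/k\rfloor,\qquad z=m^{-1/2},\qquad 
\theta=(c+1)\sum_{0\ne d\in\mathbb N^j}z^{|d|}=(c+1)\big((1-z)^{-j}-1\big).$$
The inequality in the abstract says that $\theta>1$.

Let $G$ be a $k$-EMG of size $N$. Splitting its rules gives an automaton $\mathcal A$ with states $1,\dots,\nu$, where $\nu=O(N)$, whose labels are $k$-tuples of total length at most $1$. It has states $q_I$ and $q_F$ such that the paths from $q_I$ to $q_F$ spell exactly $L(G)$. We write $q\xrightarrow{y}q'$ if some path from $q$ to $q'$ has label $y$.

**Definition** A *scheme* for $G$ with delay $c$ and bound $n_0$ is a finite automaton, labelled by $K$-tuples, with two distinct states $O$ and $Z$ such that:

1. distinct transitions with the same label have distinct sources and distinct targets, and no transition enters $O$;
2. every path from $O$ to $Z$ spells a string of $L(G)$;
3. every string of $L(G)$ of length at least $n_0$ is spelled by such a path without $c+1$ consecutive labels $\lambda$.

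Its size is the sum of $1+|u|$ over its transitions, where $u$ is the label. Tuples with fewer than $K$ entries are padded with null strings.

**Lemma 2.1** *A scheme of size $s$ gives an equivalent $K$-EMG in reversible form, with delay $c$ and size $O(s)+2^{O(n_0)}$.*

*Proof.* Give each state its own tuple of nonterminals, and use the transitions as middle rules. Add a start rule into $O$ and a terminal rule from $Z$, both labelled $\lambda$. For each $y$ with $0<|y|<n_0$ and $q_I\xrightarrow{y}q_F$, add a terminal rule from $O$ labelled $y$. The three conditions give the claim. $\square$

## 3 Removing Chain Rules

In this section, loops of $\mathcal A$ take over the work of chain rules.

**Proposition 3.1** *Every $k$-EMG of size $N$ has an equivalent $k$-EMG in reversible form, without chain rules, of size $2^{O(N^3)}$.*

*Proof.* Put $W=2\nu^2$. Let $Y$ be the set of $k$-tuples $y$ with $1\le|y|\le\nu$, so that the number $|y|$ is also a state of $\mathcal A$. Fix an injection $y\mapsto\bar y$ from $Y$ into $\{0,1\}^E$, where $1\le E=O(\nu)$. Fix also a cyclic permutation of the $2\nu$ elements of $\{1,\dots,\nu\}\times\{0,1\}$.

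The scheme has states $O$ and $Z$, states $I_y$ and $F_y$ for $y\in Y$, and states $(q,r,\sigma)$ for $q,r\le\nu$ and $\sigma\in\{0,1\}^E$. Transitions labelled $y$ lead from $O$ to $I_y$ and from $F_y$ to $Z$. The other transitions, with label $u$, are as follows.

- *Entry:* from $I_y$ to $(|y|,1,\bar y)$, if $q_I\xrightarrow{yu}|y|$ and $3W\le|u|\le7W$.
- *Loop:* from $(q,r,\sigma)$, apply the cyclic permutation to $(r,\sigma_1)$, if $q\xrightarrow{u}q$ and $0<|u|<W$.
- *Jump:* from $(q,r,\sigma)$ to $(r,q,\sigma_2\cdots\sigma_E\sigma_1)$, if $q\xrightarrow{u}r$ and $W<|u|<3W$.
- *Exit:* from $(|y|,1,\bar y)$ to $F_y$, if $|y|\xrightarrow{uy}q_F$ and $3W\le|u|\le7W$.

At a state $(q,r,\sigma)$, the length of an incoming or outgoing label determines the kind of transition. For a fixed label, each kind is a partial injection. Hence condition 1 holds, and condition 2 is immediate.

Take an accepting path of $\mathcal A$ which writes $n\ge(2E+7)W$ letters. Let $q_s$ be a state on it after exactly $s$ letters. Consider all windows $[4W+2Wt,\,5W+2Wt)$, $t\ge0$, whose right ends are at most $n-4W$. There are at least $E$ of them. In each window, select a state which equals $q_s$ for at least $2\nu$ values of $s$.

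Reach the first occurrence of the selected state of the first window by an entry, and that of each later window by a jump. Within a window, between $0$ and $2\nu-1$ loops give $(r,\sigma_1)$ any desired value. Set $r$ to the next selected state, or to $1$ in the last window.

Let $q$ be the last selected state, and let $y$ consist of the last $q$ letters of the path. Each cell of $\sigma$ comes to the front during the last $E$ windows. We can therefore finish with $\sigma=\bar y$ and exit. All labels used have lengths in the stated ranges, which proves condition 3.

The scheme has size $2^{O(\nu^2)}$ and bound $O(\nu^3)$. Now apply Lemma 2.1. $\square$

## 4 Reversible Forms of Polynomial Size

In this section we assume $\theta>1$. We first measure the information which can be carried by the lengths of labels.

**Definition** A *rhythm* of $r\in\mathbb N^j$ is a sequence of vectors in $\mathbb N^j$ with sum $r$, whose first and last terms are nonzero, and which has no $c+1$ consecutive zero terms. The only rhythm of $0$ is the empty sequence. Let $C(r)$ be the number of rhythms of $r$, and put $D(a)=C(a\mathbf1)$, where $\mathbf1=(1,\dots,1)$.

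**Lemma 4.1** *There are integers $\omega(r,d)$ with the following property. Give a term $d$ of a rhythm the weight $\omega(r',d)$, where $r'$ is the sum of that term and all later ones. Then the total weights of the rhythms of $r$ are exactly $0,\dots,C(r)-1$.*

*Proof.* For $r\ne0$, there are $(c+1)C(r-d)$ rhythms with first term $d$ when $0\ne d\le r$ and $d\ne r$. There is one with first term $r$. Order the possible first terms, and let $\omega(r,d)$ count the rhythms whose first term precedes $d$. Put $\omega(r,0)=C(r)$. By induction on $|r|$, the weights of the rhythms with first term $d$ are consecutive integers starting at $\omega(r,d)$. $\square$

**Lemma 4.2** *There are constants $\mu>1/2$ and $e$ such that $D(a)\ge m^{\mu j(a-e)}$ for all $a$.*

*Proof.* Choose a finite set of pairs $(i,d)$, with $0\le i\le c$ and $d\ne0$, over which the sum of $z^{|d|}$ is some $\theta'>1$. Read $(i,d)$ as $i$ zero terms followed by $d$.

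Give a sequence of $T$ such pairs with sum $r$ the mass $z^{|r|}$. The total mass is $\theta'^{\,T}$, and there are only $O(T^j)$ possible sums. For large $T$, some sum $r$ therefore carries mass greater than $c+1$. Removing the leading zeros gives $C(r)>z^{-|r|}$.

The function $C$ is symmetric in its coordinates, and concatenation gives $C(r+r')\ge C(r)C(r')$. Put $e=|r|$. Adding the $j$ cyclic shifts of $r$ gives $D(e)\ge C(r)^j>m^{je/2}$. Define $\mu$ by $D(e)=m^{\mu je}$, and use $D(a)\ge D(e)^{\lfloor a/e\rfloor}$. $\square$

Fix $\xi$ with $1/2<\xi<\min(\mu,1)$, and an integer $U\ge3/(2\xi-1)$. Let $\ell\ge4$ be an even integer, to be chosen below, and put $s^*=(2U-1)\ell$. The next lemma divides a long derivation into rounds.

**Lemma 4.3** *Every integer $n'\ge(2U^2+2)U^2\ell$ is a sum $s_1+\dots+s_T$ with $T\ge3$, $s_1=s_T=s^*$ and $\ell\le s_t\le(U^2+1)\ell$. Moreover, with $s_0=s_{T+1}=0$, we can write $s_t=a_t+b_t$ in nonnegative integers so that*
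$$a_t\le\xi s_{t-1},\qquad b_t\le\xi s_{t+1}\qquad(1\le t\le T).$$

*Proof.* For $T\ge2U^2+2$ and $0\le t\le T+1$, put $g_t=u(2U-u)$, where $u=\min(t,T+1-t,U)$. For $1\le t\le T$ we have $g_t\ge U$ and $g_{t-1}+g_{t+1}\ge2g_t-2$. Hence $\xi(g_{t-1}+g_{t+1})\ge g_t+1$.

Take $s_t=\ell g_t+\varepsilon_t$, with integers $0\le\varepsilon_t\le\ell/2$ and $\varepsilon_1=\varepsilon_T=0$. Increasing $T$ by one adds $\ell U^2$ to $\ell\sum g_t$, and $\sum\varepsilon_t$ can take every value from $0$ to $\ell U^2$. So the sum can be made equal to $n'$. Finally,
$$\lfloor\xi s_{t-1}\rfloor+\lfloor\xi s_{t+1}\rfloor\ge\ell g_t+\ell-2\ge s_t,$$
which allows the splitting. $\square$

**Proposition 4.4** *If $\theta>1$, every $k$-EMG of size $N$ has an equivalent $K$-EMG in reversible form with delay $c$ and size $N^{O(1)}$.*

*Proof.* We construct a scheme labelled by $jk$-tuples.

*Streams.* Index the components by pairs $(i,r)$, with $i\le k$ and $r\le j$, in lexicographic order. The $r$th *stream* of $y$ is $(y_{1,r},\dots,y_{k,r})$. Let $\|y\|\in\mathbb N^j$ list the lengths of the streams, and put $\Gamma_a=\{y:\|y\|=a\mathbf1\}$. If a path of $\mathcal A$ is cut into $j$ consecutive pieces, the tuple having their labels as its streams spells the same string as the path.

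Let $Q$ consist of the pairs $(q,g)$ of $j$-tuples of states with $g_j=q_F$. Such a pair is *initial* if $q=(q_I,g_1,\dots,g_{j-1})$, and *final* if $q=g$. Write $(q,g)\xrightarrow{y}(q',g)$ if, for every $r$, the $r$th stream of $y$ leads from $q_r$ to $q'_r$. The tuples leading from initial to final pairs spell exactly $L(G)$.

Add an element $[y_0]$ for each tuple with $1\le|y_0|\le j$, and an element $\top$. For $p\in Q$, write $[y_0]\xrightarrow{y}p$ if $y_0y$ leads from an initial pair to $p$. Write $p\xrightarrow{y}\top$ if $y$ leads from $p$ to a final pair. Call the enlarged set $Q'$.

*Rounds.* A *header* is a triple $H=(p,a,b)$ with $p\in Q'$, $a,b\in\mathbb N$ and $\ell\le a+b\le(U^2+1)\ell$. Its *register* ranges over $\mathbb Z_{D(a)}\times\mathbb Z_{D(b)}$.

Put $s=a+b$. By Lemma 4.2, the register has at least $m^{\mu j(s-2e)}$ values. The number of pairs $(H',\gamma)$, with $H'$ a header and $\gamma\in\bigcup_{d\le\xi s}\Gamma_d$, is at most $(N\ell)^{O(1)}m^{\xi js}$. Since $\xi<\mu$ and $s\ge\ell$, we can choose $\ell=O(\log N)$ so that, for every $H$, there is an injection $\mathrm{enc}_H$ from these pairs to register values.

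The round of $H$ has states $(H,y,y',\rho)$, where $\|y\|\le a\mathbf1$, $\|y'\|\le b\mathbf1$, at least one of $y,y'$ is $\lambda$, and $\rho$ is a register value. The tuple $y$ holds guessed letters still to be written, and $y'$ holds remembered letters. The transitions labelled $u$ are
$$(H,uy,\lambda,\rho)\to\big(H,y,\lambda,\ \rho+(\omega(\|uy\|,\|u\|),0)\big),$$
$$(H,\lambda,y',\rho)\to\big(H,\lambda,y'u,\ \rho+(0,\omega(b\mathbf1-\|y'\|,\|u\|))\big).$$
We allow $u=\lambda$ only when $c\ge1$. In that case we require $y\notin\Gamma_a\cup\{\lambda\}$ in the first line, and $y'\notin\Gamma_b\cup\{\lambda\}$ in the second.

The second entry of the source tells which line applies, and so does the third entry of the target. Given the label, either end of a transition thus determines the other.

Call $(H,\gamma',\lambda,\rho)$ with $\gamma'\in\Gamma_a$ an *entrance*, and $(H,\lambda,\gamma,\rho)$ with $\gamma\in\Gamma_b$ an *exit*. No state is both. Within the round, nothing enters an entrance and nothing leaves an exit. A path from an entrance holding $\gamma'$ to an exit holding $\gamma$ has label $\gamma'\gamma$.

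Every entrance of a round is joined to every exit of that round by a path of delay $c$. Indeed, $\gamma'$ and $\gamma$ can be factored according to any rhythms of $a\mathbf1$ and $b\mathbf1$. By Lemma 4.1, these rhythms can add any desired value to the register.

*Joining the rounds.* Let $H=(p,a,b)$, $H'=(p',a',b')$, $\gamma\in\Gamma_b$ and $\gamma'\in\Gamma_{a'}$. Whenever
$$p\xrightarrow{\gamma\gamma'}p',\qquad a'\le\xi(a+b),\qquad b\le\xi(a'+b'),$$
identify the two states
$$\big(H,\lambda,\gamma,\mathrm{enc}_H(H',\gamma')\big)\quad\text{and}\quad\big(H',\gamma',\lambda,\mathrm{enc}_{H'}(H,\gamma)\big).$$
Each of them determines the other, so this is a partial matching of exits with entrances.

For each $y_0$, add a transition labelled $y_0$ from $O$ to $(([y_0],0,s^*),\lambda,\lambda,0)$. Nothing else enters that state. Let $Z=((\top,s^*,0),\lambda,\lambda,0)$. Condition 1 now holds.

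A path from $O$ to $Z$ has a label $y_0\gamma_1\gamma'_1\cdots\gamma_{T-1}\gamma'_{T-1}$ with
$$[y_0]\xrightarrow{\gamma_1\gamma_1'}p_2\xrightarrow{\gamma_2\gamma_2'}\cdots\xrightarrow{\gamma_{T-1}\gamma_{T-1}'}\top .$$
This gives condition 2.

For condition 3, take an accepting path of $\mathcal A$ with $jn'+d$ letters, where $1\le d\le j$ and $n'$ is as in Lemma 4.3. Cut it into streams of lengths $n'+d,n',\dots,n'$. Since $a_1=b_T=0$, the resulting tuple factors as above, with $|y_0|=d$, $\gamma_t\in\Gamma_{b_t}$ and $\gamma'_t\in\Gamma_{a_{t+1}}$. The inequalities of Lemma 4.3 supply the identifications between successive rounds, and each round can be crossed with delay $c$.

The scheme has size $N^{O(1)}2^{O(\ell)}$ and bound $O(\ell)$. Lemma 2.1 completes the proof. $\square$

## 5 Lower Bound

In this section we assume $\theta\le1$. Let $h$ be a large integer, and put
$$\ell=\lceil24(j+2)\log_mh\rceil,\qquad B=h^6.$$
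We begin with a check sum which forces a grammar to know $\ell$ letters around the place where it is writing.

For a function $f$ from strings of length at most $\ell+1$ to $\mathbb Z_{m^{4\ell+1}}$, let $\varphi(x)$ be the sum of $f$ over all occurrences in $x$ of nonnull factors of length at most $\ell+1$.

**Lemma 5.1** *There is an $f$ with the following property. Let $|u|=|u'|\ge\ell$ and $|v|=|v'|\ge\ell$. If the longest common suffix of $u,u'$ and the longest common prefix of $v,v'$ have total length less than $\ell$, then*
$$\varphi(uv)-\varphi(u'v)-\varphi(uv')+\varphi(u'v')\ne0.$$

*Proof.* The expression is a linear form in the values of $f$. The four terms belonging to an interval of positions cancel unless the interval contains both a difference of $u,u'$ and a difference of $v,v'$. So the form depends only on the $\ell$ letters of each string nearest to the cut, and there are at most $m^{4\ell}$ forms.

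Let $t$ be the common suffix followed by the common prefix. Let $a\ne a'$ precede it and $b\ne b'$ follow it. Exactly one interval of length $|t|+2\le\ell+1$ contains both kinds of difference. It contributes
$$f(atb)-f(a'tb)-f(atb')+f(a'tb').$$
Hence $f(atb)$ has coefficient $1$. For random $f$, each form vanishes with probability $m^{-4\ell-1}$, so some $f$ makes all of them nonzero. $\square$

Fix such an $f$, and write values of $\varphi$ as strings of length $4\ell+1$.

**Definition** The language $L_h$ consists of the strings
$$x_1\varphi(x_1)\,x_2\varphi(x_2)\cdots x_B\varphi(x_B)\;\hat x^{\,k-1},\qquad x_1,\dots,x_B\in\Sigma^B,$$
where $\hat x$ is the string of the first letters of $x_1,\dots,x_B$. We call $x_r\varphi(x_r)$ the $r$th *block*. The positions of the strings $x_r$ are the *data positions*.

All these strings have one length $n=h^{O(1)}$. They are generated by a $k$-EMG of size $h^{O(1)}$. Its first component writes the blocks, while the nonterminals hold the position, the last $\ell$ letters and the partial check sum. The other components copy the first letter of each block as it is written.

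Suppose that an equivalent $K$-EMG $G'$ is in reversible form, has delay $c$, and has size at most $m^{h/2}$. We shall reach a contradiction for large $h$.

A derivation of a string of $L_h$ divides its positions into $K$ consecutive intervals $(e_{i-1},e_i]$, called *fields*, one for each component. Between two rule applications, an initial part $(e_{i-1},s_i]$ of each field has been written. We call $s_i$ the *head* of the field.

**Definition** A *configuration* $\kappa$ consists of the current tuple of nonterminals and all the numbers $e_i,s_i$ at such a moment. Let $X(\kappa)$ be the set of strings of $L_h$ with a derivation through $\kappa$. A position is *known* at $\kappa$ if all strings of $X(\kappa)$ agree there.

There are at most $M=m^{h/2}(n+1)^{2K}$ configurations. Two derivations through $\kappa$ can be *spliced*, taking the written positions from one and the unwritten positions from the other. The result is again in $X(\kappa)$.

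Let $\alpha_i(\kappa)\in[e_{i-1},s_i]$ be least, and $\beta_i(\kappa)\in[s_i,e_i]$ greatest, such that every position of $(\alpha_i(\kappa),\beta_i(\kappa)]$ is known.

**Definition** A *move* from a configuration $\kappa$ to a configuration $\kappa'$ consists of $r\le c$ chain rules followed by one middle rule which is not a chain rule. Its *shape* is $(r,d)$, where $d$ lists the numbers of letters written in the fields. A position $p$ written by the move in field $i$ is

- *predicted* if $p\le\beta_i(\kappa)$,
- *remembered* if $p>\alpha_i(\kappa')$,
- *free* if it is neither.

We write $P$ and $R$ for the numbers of predicted and remembered positions of the move.

**Lemma 5.2** *Neither $\alpha_i$ nor $\beta_i$ decreases along a move. For a given shape, at most $m^{|d|-P}$ moves leave a given configuration, and at most $m^{|d|-R}$ moves enter a given configuration.*

*Proof.* Consider a move from $\kappa$ to $\kappa'$. Every continuation from $\kappa'$, preceded by this move, is a continuation from $\kappa$. So a position which is known at $\kappa$ and unwritten at $\kappa'$ is known at $\kappa'$. Symmetrically, a position which is known at $\kappa'$ and written at $\kappa$ is known at $\kappa$. These two facts give the first claim.

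The source and the shape determine $P$ and the predicted letters. By reversible form, the remaining $|d|-P$ letters then determine the move. In the same way, the target and the shape determine $R$ and the remembered letters, and the remaining $|d|-R$ letters determine the move. $\square$

Let $J$ be a set of $j$ field indices. A *$J$-path* is a nonempty sequence of consecutive moves which write only data positions, and only in the fields of $J$. Give each shape $(r,d)$ supported on $J$ the mass
$$\mathrm{wt}(r,d)=\Big(1-\frac1h\Big)\frac{z^{|d|}}{\theta}+\frac{[\,|d|\le h\,]}{h(c+1)(h+1)^j},$$
where a bracket is $1$ if its condition holds and $0$ otherwise. These masses sum to at most $1$.

**Lemma 5.3** *For large $h$, some $w\in L_h$ has the following properties in all its derivations.*

*(a) No rule application writes more than $h$ data positions.*

*(b) No configuration has more than $h$ known data positions.*

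*(c) Along every $J$-path, $\prod\mathrm{wt}\cdot m^{P}\le m^h$ and $\prod\mathrm{wt}\cdot m^{R}\le m^h$, where the products run over its moves.*

*Proof.* Choose the data letters independently and uniformly. There are at most $M$ ways to choose a rule and the places where it writes. Hence (a) fails with probability at most $Mm^{-h}$. The same bound holds for (b).

By Lemma 5.2, the sum of $\prod\mathrm{wt}\cdot m^{P-|d|}$ over all $J$-paths with a given number of moves is at most $M$. The random string agrees with the letters of a given $J$-path with probability $\prod m^{-|d|}$. A path has at most $n$ moves. So the sum of $\prod\mathrm{wt}\cdot m^P$, over all $J$ and all agreeing $J$-paths, has expectation at most $2^KnM$.

Counting paths from their last configuration gives the same bound for $R$. By Markov's inequality, (c) fails with probability at most $2^{K+1}nMm^{-h}$. All three probabilities tend to $0$. $\square$

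Fix this $w$, and a derivation of it without $c+1$ consecutive chain rules.

**Lemma 5.4** *For large $h$, this derivation contains a $J$-path of $h^3$ moves, for some $J$. If the path writes in field $i$, then $\beta_i-\alpha_i\ge\ell$ at each of its configurations.*

*Proof.* Call block $r$ *inner* if blocks $r-h-1,\dots,r+h+1$ exist and lie in one field. All but $O(h)$ blocks are inner. Call a data position *good* if its block is inner and has at least $\ell$ data positions on each side of it. Only $O(hB)$ positions of $w$ are not good.

By (a), at least $B^2/h$ rule applications write something. Only $O(hB)$ of them write a position which is not good. Since $B/h^2=h^4$, some $h^3$ consecutive moves write only good positions. Call a field *active* if these moves write in it. Throughout these moves, the head of an active field $i$ stays in one inner block $r_i$, with at least $\ell$ of its data positions on each side.

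We show that at most $j$ fields are active. Consider the first configuration of these moves. A *front* is a written position followed by an unwritten one. Each field contains at most one front, and the head of an active field is a front.

Fix one of the $k-1$ copies of $\hat x$. Suppose that exactly one of the first letter of $x_r$ and the $r$th letter of this copy has been written. These letters are equal in every string of $L_h$, so splicing shows that both are known. By (b), this happens for at most $h$ values of $r$.

For an active field $i$, the $h+1$ blocks before $r_i$ are written and the $h+1$ blocks after it are unwritten. The copy therefore has a written letter with index in $[r_i-h-1,r_i-1]$ and an unwritten letter with index in $[r_i+1,r_i+h+1]$. So it has a front with index in $[r_i-h-1,r_i+h+1]$. These ranges are disjoint for distinct active fields. Each active field thus accounts for $k$ fronts of its own, and at most $\lfloor K/k\rfloor=j$ fields are active.

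Finally, suppose $\beta_i-\alpha_i<\ell$ for an active field at some configuration $\kappa$ of the path. Then $\alpha_i$ and $\beta_i+1$ are data positions of block $r_i$, and neither is known. Let $u,u'$ be the written parts of $x_{r_i}$ in two strings of $X(\kappa)$ which differ at $\alpha_i$. Let $v,v'$ be the unwritten parts of $x_{r_i}$ in two strings of $X(\kappa)$ which differ at $\beta_i+1$. The check sum of this block is unwritten. Splicing gives $\varphi(uv)=\varphi(u'v)$ and $\varphi(uv')=\varphi(u'v')$, contrary to Lemma 5.1. $\square$

From now on we consider only this path. Call a move *heavy* if it writes at least $\ell/3$ positions which are not free. Call a position *surplus* if it is both predicted and remembered, or if it is not free and is written by a heavy move.

**Lemma 5.5** *Let $p$ and $p'$ lie in one field, with $p$ written by an earlier move than $p'$. If $p$ is not remembered and $p'$ is not predicted, then at least $\ell/3$ surplus positions lie strictly between them.*

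*Proof.* Among such pairs in $[p,p']$, pass to one whose moves $\tau<\tau'$ are closest. Every position of the field written by a move strictly between them is then both predicted and remembered.

Let $(\alpha,\beta]$ be the known interval of the field just after move $\tau$. It has at least $\ell$ positions. Since $p$ is not remembered, $p\le\alpha$. Since $p'$ is not predicted, monotonicity gives $\beta<p'$. So the interval lies strictly between $p$ and $p'$.

Again by monotonicity, those positions of the interval which are written by move $\tau$ are remembered, and those written later are predicted. Hence none is free. At least $\ell/3$ of them are written by move $\tau$, or at least $\ell/3$ by move $\tau'$, or at least $\ell/3$ by the moves in between. In each case these positions are surplus. $\square$

**Proposition 5.6** *If $\theta\le1$ and $h$ is large, every $K$-EMG in reversible form with delay $c$ whose nonnull strings form $L_h$ has size greater than $m^{h/2}$.*

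*Proof.* Continue with $G'$ and the path above. Put
$$A=\ell/24,\qquad\eta=\log_m\frac{1-1/h}{\theta}.$$
The first term of the mass gives $\mathrm{wt}\ge m^{\eta-|d|/2}$. By (a), every move has $|d|\le h$. Since $A\ge(j+2)\log_mh$, the second term gives $\mathrm{wt}\ge m^{\eta-A}$ for large $h$.

Define the *gain* of a move as $g=\log_m\mathrm{wt}+(P+R)/2$. Averaging the logarithms of the two inequalities in (c) shows that the gains sum to at most $h$.

Let a move write $\sigma$ surplus positions. We have three estimates.

- In all cases $P+R\ge\sigma$, so $g\ge\eta-A+\sigma/2$.
- If the move is heavy, then $\sigma\ge8A$, and so $g\ge\eta+\sigma/4$.
- If the move is not heavy and has no free position, then $P+R=|d|+\sigma$, and so $g\ge\eta+\sigma/2$.

Thus every move satisfies
$$g\ge\eta+\sigma/4-A\,[\text{the move writes a free position}].$$

Let $E$ be the total number of surplus positions, and let $F$ be the number of moves which write a free position. In each field, consider two successive moves which write free positions there. Apply Lemma 5.5 to the last such position of the first move and the first such position of the second. The resulting intervals are disjoint, so $E\ge8A(F-j)$. Summing the gains gives
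$$h\ \ge\ h^3\eta+E/8-jA.\tag{1}$$

If $\theta<1$, then $\eta$ tends to a positive constant, and (1) fails for large $h$.

It remains to treat $\theta=1$, that is, $(1-z)^j=(c+1)/(c+2)$. If $m$ were not a square, conjugation in $\mathbb Q(\sqrt m)$ would give $(1+z)^j=(1-z)^j$. So $m=t^2$ for an integer $t\ge2$. Comparing fractions in lowest terms gives $t^j-(t-1)^j=1$, and hence $j=1$. The path therefore writes in a single field. Also $\eta\ge-1/h$ for $h\ge4$, because $m\ge4$.

A move all of whose positions are predicted has
$$\mathrm{wt}\cdot m^P\ge m^{\eta+|d|/2}\ge m^{1/4}.$$
By (c), any $5h$ consecutive moves therefore write a position which is not predicted. In the same way, they write a position which is not remembered. By Lemma 5.5, any $10h$ consecutive moves write at least $8A$ surplus positions. Now (1) gives
$$h\ge-h^2+A\lfloor h^2/10\rfloor-A.$$
This fails for large $h$, since $A\to\infty$. $\square$

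## 6 Threshold Theorem

Let $\mathrm{rev}(N)$ be the least $s$ such that every $k$-EMG over $\Sigma$ of size at most $N$ has an equivalent $K$-EMG in reversible form with delay $c$ and size at most $s$. The language $L_h$ has a $k$-EMG of size $h^{O(1)}$. Propositions 3.1, 4.4 and 5.6 therefore combine as follows.

**Theorem 6.1** *Fix $m\ge2$, $K\ge k\ge1$ and $c\ge0$. If*
$$\left(1-\frac1{\sqrt m}\right)^{\lfloor K/k\rfloor}<\frac{c+1}{c+2},$$
*then $\mathrm{rev}(N)=N^{O(1)}$. Otherwise*
$$2^{N^{\Omega(1)}}\le\mathrm{rev}(N)\le2^{O(N^3)},$$
*and the lower bound holds already for finite languages.*

**Example** If $k\le K<2k$, the condition is $(c+2)^2>m$. The least delay allowing polynomial size is then $\lfloor\sqrt m\rfloor-1$. In particular, chain rules can be avoided at polynomial cost exactly when $m\le3$. If the order may be doubled, this holds exactly when $m\le11$. If it may be tripled, it holds exactly when $m\le23$.

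## 7 Learning from Positive Examples

A structural example in [10] displays the sequence of labels of a derivation, together with the kinds of the rules. Takada's learner treats these as symbols and applies Angluin's algorithm.

An automaton is *zero-reversible* if it is deterministic, has at most one final state, and has no two equally labelled transitions into one state. We use the following result of [2]: given a nonempty finite sample, the algorithm merges states of its prefix tree and returns a zero-reversible automaton for the least zero-reversible language containing the sample.

A sample is *chain-free* if none of its middle steps has label $\lambda$. It *teaches* $G$ if the grammar returned by this learner, with the structural marks erased, is equivalent to $G$.

**Theorem 7.1** *Fix $m\ge2$ and $K\ge k\ge1$. If $(1-1/\sqrt m)^{\lfloor K/k\rfloor}<1/2$, every $k$-EMG of size $N$ which generates a nonnull string is taught by a chain-free sample of order $K$ and total length $N^{O(1)}$. Otherwise, there are $k$-EMGs of size at most $N$ for which every such teaching sample has total length $2^{N^{\Omega(1)}}$.*

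*Proof.* In the first case, take the grammar of Proposition 4.4 with $c=0$, and delete its useless rules. Its label sequences are accepted by a zero-reversible automaton of polynomial size. We use a characteristic sample as in [2]. For each state $q$, choose a shortest sequence $u_q$ reaching it and a shortest sequence $v_q$ leading from it to acceptance. Take all sequences $u_qv_q$, and all sequences $u_qav_{q'}$ for transitions from $q$ to $q'$ on $a$.

In any zero-reversible automaton accepting this sample, $u_qa$ and $u_{q'}$ reach the same state. By induction, that automaton accepts every label sequence of the grammar. The learner therefore returns exactly this set of sequences.

In the second case, note that the set of all well-formed sequences over the labels of a sample is zero-reversible. So the returned automaton accepts only well-formed sequences and describes a grammar in reversible form. This grammar has size linear in the total length of the sample. It has no chain rule if the sample is chain-free. Now apply Proposition 5.6 with $c=0$. $\square$

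This lower bound concerns the learner of [10]. We make no claim about learners based on other normal forms.

## 8 Application to Multitape Automata

In [10], a $k$-tape automaton is represented by a *$k$-tape EMG*. This is a $k$-EMG whose start rules write nothing and whose terminal rules append an end marker, not in $\Sigma$, to every component. Adding or erasing these markers preserves reversible form and delay, and changes the size by at most a constant factor.

When $K=k$, the constructions of Sections 3 and 4 preserve the nonnull $k$-tuples generated, and not only the strings they spell. Their only start rule writes nothing. The grammar for $L_h$ can also be given such a start rule. Both bounds therefore carry over.

**Corollary 8.1** *Fix $k\ge1$, $m\ge2$ and $c\ge0$, and ignore the null tuple. Every nondeterministic $k$-tape automaton of size $N$ over $m$ letters is represented by a $k$-tape EMG in reversible form with delay $c$. The worst-case size needed is polynomial in $N$ if $(c+2)^2>m$, and is $2^{N^{\Theta(1)}}$ otherwise.*
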